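# Sharp Noise Thresholds for Stochastic Control Lyapunov-Barrier Functions of Driftless Systems with Bounded Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The existence of stochastic control Lyapunov functions (CLFs) and control Lyapunov-barrier functions (CLBFs) is studied for smooth, underactuated, driftless systems with bounded inputs. The noise is nondegenerate and has size $\varepsilon|x|^\gamma$ at distance $|x|$ from the goal. Suppose that the derived flag of the input fields has constant rank near the goal and reaches full rank at step $k$. Let $k_*$ be the first step at which its corank is at most one. If $\gamma<k_*/2$, then for every $\varepsilon>0$ no non-anticipative control makes the state converge to the goal with positive probability, and no CLF exists. If $\gamma>k_*/2$, then for every $\varepsilon$ an event-triggered predictive controller stabilizes the goal in probability, and every smooth bounded connected free space has a CLBF. The borderline case is determined up to a critical intensity. For CLFs that are twice differentiable at the goal, the threshold is $k/2$. For $\gamma=1$ we obtain a rank test that assumes only independent input fields. Under such noise a kinematic car can be stabilized at every intensity, and a car with a trailer at none.

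## 1 Introduction

A control Lyapunov function (CLF) certifies that a system can be stabilized. A control Lyapunov-barrier function (CLBF) also accounts for obstacles [2]. For Itô systems, the decrease condition is imposed on the generator [3]. Zheng and Zhu [1] base a stochastic model predictive controller on such a function. They obtain an unconstrained CLF for differentially flat systems by dynamic feedback linearization and add barrier terms. That the sum decreases under *bounded* inputs is a hypothesis of their construction, and their sampled-data analysis allows noise with $\|\sigma(x)\|\le L|x|$. This leaves a basic question: for which systems does any function satisfy the hypothesis?

Converse theorems such as [5, 6] turn a safety or reachability property into a certificate, but they do not say which systems have the property. Brockett's condition [7] does not answer the question either. It concerns continuous feedback, and Nishimura et al. [8] bypass it for the Brockett integrator by injecting noise. Cesaroni [9] shows that an asymptotically controllable system tolerates noise that is small in terms of the semiconcavity constant of a CLF. Osinenko et al. [10] obtain practical stabilization from nonsmooth CLFs. Cetinkaya and Kishida [11] give impossibility results for input-constrained systems with linear drift. We know of no matching necessary and sufficient conditions on the noise that a nonholonomic system can tolerate.

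The main idea is to count the directions in which noise outruns control. In a ball of radius $\delta$, a direction at level $j$ of the derived flag can be moved at sustained speed $\delta^{j-1}$. The noise has variance rate $\delta^{2\gamma}$, so it dominates that direction when $2\gamma<j$. One dominated direction is harmless, because a one-dimensional Brownian motion hits zero. Two are fatal, because a planar Brownian motion does not.

The tools have classical sources. Stabilization by scalar multiplicative noise appears in Khasminskii [12], and logarithmic barriers for planar elliptic operators appear in Gilbarg and Serrin [13]. Commutator maneuvers and polynomial corrections of coordinates are standard in nonholonomic control [14]. Stabilization by repeated open-loop planning is used by Morin and Samson [15] and by Lucibello and Oriolo [16].

For driftless systems with bounded inputs and nondegenerate noise, the contributions are as follows.

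- Under a constant-rank assumption, the sharp noise exponent is found for stabilizability in probability and for the existence of a CLF or CLBF (Theorem 1). The negative part covers all non-anticipative controls.
- Under the same assumption, a second sharp exponent is found for CLFs that are twice differentiable at the goal, the class used in [1] (Theorem 2).
- For noise proportional to the distance from the goal, a rank test is given that needs neither controllability nor constant rank of the brackets (Theorem 3).

Section 2 states the theorems and proves the obstruction. Section 3 builds coordinates and nominal maneuvers. Section 4 gives the controller and the CLBF and completes the proofs. Section 5 treats wheeled robots.

## 2 Stochastic Control Lyapunov-Barrier Functions and Noise Thresholds

We study the system

$$dx=g(x)u\,dt+\sigma(x)\,dW,\qquad \sigma(x)=\varepsilon|x|^\gamma s(x), \tag{1}$$

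where $x\in\mathbb R^n$, $\varepsilon,\gamma>0$, and $W$ is an $n$-dimensional Brownian motion. The columns $g_1,\dots,g_m$ of $g$ are $C^\infty$. The input set $U\subset\mathbb R^m$ is compact and convex, with $0$ in its interior. The matrix $s(x)$ is locally Lipschitz and invertible at every $x$. Put $A=ss^T$, $h(x)=\varepsilon^2|x|^{2\gamma}$ and

$$\mathcal L^uV=\nabla V\cdot gu+\tfrac12\,h\operatorname{tr}(A\,D^2V).$$

An *admissible control* is a progressively measurable $U$-valued process, for any filtration in which $W$ is a Brownian motion. Discontinuous, time-varying, dynamic and randomized feedback are thus included. A trajectory that arrives at the origin is stopped there, and "$x_t\to0$" includes this case.

**Definition 1.** A *CLF* is a continuous positive definite function $V$ on a neighborhood of the origin that is $C^2$ off the origin and satisfies $\min_{u\in U}\mathcal L^uV(x)<0$ for $x\ne0$.

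**Definition 2.** A *free space* is a bounded connected open set $\Omega\ni0$ with smooth boundary. A *CLBF* on $\Omega$ is a CLF $V$ on $\Omega$, continuous on $\overline\Omega$, with $V<1$ in $\Omega$ and $V=1$ on $\partial\Omega$.

The function $V-1$ follows the sign convention of [1]. A partition of unity gives a $U$-valued feedback, smooth on $\Omega\setminus\{0\}$, under which $V(x_t)$ is a supermartingale. The collision probability is then at most $V(x_0)$. It need not be zero; compare [4].

**Definition 3.** The origin is *stabilizable in probability* if, for all $r,\eta>0$, every sufficiently small $x_0$ has an admissible control with
$$P\{\sup_t|x_t|<r,\ x_t\to0\}\ge1-\eta .$$
We distinguish two opposite properties.

- **(S)** The origin is stabilizable in probability, and every free space has a CLBF.
- **(N)** $P\{x_t\to0\}=0$ for every $x_0\ne0$ and every admissible control, and no CLF exists.

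The *derived flag* is defined by
$$\mathcal B_1=\{g_1,\dots,g_m\},\qquad \mathcal B_{j+1}=\mathcal B_j\cup\{[X,Y]:X,Y\in\mathcal B_j\},\qquad \mathcal D_j(x)=\operatorname{span}\{X(x):X\in\mathcal B_j\}.$$
Its coranks are $d_j=n-\dim\mathcal D_j(0)$, with $d_0=n$.

**Assumption 1.** Every $\mathcal D_j$ has constant rank near the origin, $d_1>0$, and $d_j=0$ for some $j$.

Under this assumption $d_j$ decreases strictly until it vanishes, because $d_{j+1}=d_j$ makes $\mathcal D_j$ involutive. Since a line field is involutive, $n\ge3$. Put
$$k=\min\{j:d_j=0\},\qquad k_*=\min\{j:d_j\le1\}.$$

**Theorem 1.** *Let Assumption 1 hold.*

a. *If $2\gamma<k_*$, then (N) holds for every $\varepsilon$.*

b. *If $2\gamma>k_*$, then (S) holds for every $\varepsilon$.*

c. *If $2\gamma=k_*$ and $d_{k_*-1}=2$, then (S) holds for every $\varepsilon$.*

d. *If $2\gamma=k_*$ and $d_{k_*-1}\ge3$, then (S) holds for small $\varepsilon$ and (N) holds for large $\varepsilon$.*

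**Theorem 2.** *Let Assumption 1 hold.*

a. *If $2\gamma>k$, or if $2\gamma=k$ and $\varepsilon$ is small, then every free space $\Omega$ has a CLBF in $C^2(\Omega)$.*

b. *If $2\gamma<k$, or if $2\gamma=k$ and $\varepsilon$ is large, then no CLF is $O(|x|^2)$ at the origin. In particular, none is twice differentiable there.*

**Theorem 3.** *Let $\gamma=1$. In place of Assumption 1, assume only that $\operatorname{rank}g(0)=m<n$.*

a. *If $d_2\ge2$, then (N) holds for every $\varepsilon$.*

b. *If $d_2\le1$ and $n-m\le2$, then (S) holds for every $\varepsilon$.*

c. *If $d_2\le1$ and $n-m\ge3$, then (S) holds for small $\varepsilon$ and (N) holds for large $\varepsilon$.*

d. *A CLF that is twice differentiable at the origin exists for some $\varepsilon$ if and only if $d_2=0$.*

Thus, in the setting of Theorem 3, small noise is tolerated exactly when
$$\dim\operatorname{span}\{g_i(0),\,[g_i,g_l](0):1\le i,l\le m\}\ \ge\ n-1 .$$

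The negative statements come from the next proposition, which also allows a drift. In it, the term $g(x)u$ in (1) and in $\mathcal L^u$ is replaced by any continuous function $b(x,u)$.

**Proposition 1.** *Let $z:\mathbb R^n\to\mathbb R^d$ be smooth, with $z(0)=0$ and $\operatorname{rank}Dz(0)=d$. Suppose that, for some $j\ge0$, $|Dz(x)\,b(x,u)|\le C|x|^j$ for all small $x$ and all $u\in U$.*

a. *(N) holds if $d=2$ and $2\gamma<j+1$. It also holds if $d=3$, $2\gamma=j+1$ and $\varepsilon$ is large.*

b. *Let $d=1$. No CLF is $O(|x|^2)$ if $2\gamma<j+1$, or if $2\gamma=j+1$ and $\varepsilon$ is large.*

*Proof.* After a linear change of $z$ we have $Dz(0)A(0)Dz(0)^T=I_d$. Put $\mu=\min(1,j+1-2\gamma)$. The constants $C$ below do not depend on $\varepsilon$ or $u$.

a. Fix an integer $M\ge\gamma+1$, so that $M\ge2$, and let $Q=|z|^2+|x|^{2M}$. Near the origin, the first-order part of $\mathcal L^uQ$ is $O(|x|^{j+1}+|x|^{2M-1})$ and the second-order part is $h(d+O(|x|))$. Hence
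$$\mathcal L^uQ\ge h\big(d-C|x|-C\varepsilon^{-2}|x|^\mu\big).$$
Also,
$$|\sigma^T\nabla Q|\le\sqrt h\,\big(2|z|(1+C|x|)+C|x|^{2M-1}\big)\le2\sqrt{hQ}\,(1+C|x|).$$
For $0<a<1$ let $B=\log Q+Q^a$. Then
$$\begin{aligned}Q\,\mathcal L^uB&=(1+aQ^a)\,\mathcal L^uQ-\big(1+a(1-a)Q^a\big)\frac{|\sigma^T\nabla Q|^2}{2Q}\\&\ge h\big(d-2+2a^2Q^a-C|x|-C\varepsilon^{-2}|x|^\mu\big).\end{aligned}$$
If $d=2$, then $\mu>0$. We take $a=\mu/(4M)$, so that $Q^a\ge|x|^{\mu/2}$ dominates the negative terms. If $d=3$, we take $a=1/2$ and $\varepsilon^2\ge2C$. In both cases there is $r>0$ such that
$$\mathcal L^uB\ge0\quad(0<|x|\le r,\ u\in U),\qquad B(x)\to-\infty\quad(x\to0). \tag{2}$$

Let $\bar B=\sup_{0<|x|\le r}B$. Fix an admissible control and a rational time $t_0$, and condition on the past with $0<|x_{t_0}|<r$. By (2) and optional stopping, the probability of reaching $|x|=\rho<|x_{t_0}|$ before $|x|=r$ is at most
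$$\frac{\bar B-B(x_{t_0})}{\bar B-\max_{|x|=\rho}B}.$$
This tends to zero with $\rho$. A path with $x_0\neq0$ and $x_t\to0$ stays in $|x|<r$ from some rational time before its arrival, and then reaches every small sphere. Therefore $P\{x_t\to0\}=0$.

Suppose that $V$ is a CLF, and reduce $r$ so that $V$ is defined for $|x|\le r$. Choose $x_1$ with $0<|x_1|<r$ and $V(x_1)<\min_{|x|=r}V$. For small $\lambda>0$, the function $V-\lambda B$ is smaller at $x_1$ than anywhere on $|x|=r$. It tends to $+\infty$ at the origin, so it has an interior minimum. There $\mathcal L^uV\ge\lambda\mathcal L^uB\ge0$ for all $u$, a contradiction.

b. Let $B=|z|^{3/2}$. Where $z\ne0$,
$$\mathcal L^uB\ge h|z|^{-1/2}\big(\tfrac38-C|x|-C\varepsilon^{-2}|x|^\mu\big),$$
which is nonnegative on a small ball $|x|\le r$. Suppose that $V=O(|x|^2)$ is a CLF on this ball, and choose $\lambda>0$ with $\lambda B\le V$ on $|x|=r$. Then $V-\lambda B$ is nonnegative on that sphere and on $\{z=0\}$. It is negative at $x=t\nabla z(0)$ for small $t>0$. So it has an interior minimum with $z\ne0$, and the same contradiction follows. ∎

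## 3 Design of Coordinates and Nominal Maneuvers

This section concerns the nominal system $\dot x=g(x)u$. We first find coordinates that the input can move only slowly. We then construct maneuvers of matching speed and combine them into a plan.

### 3.1 Approximate First Integrals

Say that a function $z$ has *order $j$* if $g_iz=O(|x|^j)$ for all $i$. Every linear form has order $0$.

**Lemma 1.** *Let $j\ge1$, and let $\mathcal D_1,\dots,\mathcal D_{j-1}$ have constant rank near the origin. If a linear form $\varphi$ annihilates $\mathcal D_j(0)$, then some polynomial $z=\varphi+O(|x|^2)$ has order $j$.*

*Proof.* For $l=j,j-1,\dots,1$ we arrange that $Xz=O(|x|^{j-l+1})$ for all $X\in\mathcal B_l$. For $l=j$ take $z=\varphi$.

Suppose that $Xz=O(|x|^r)$ for all $X\in\mathcal B_{l+1}$, where $r=j-l\ge1$. Choose $X_1,\dots,X_e\in\mathcal B_l$ that form a basis of $\mathcal D_l(0)$. By constant rank, every member of $\mathcal B_l$ is a smooth combination of them near the origin. Use linear coordinates in which $X_a(0)=\partial_a$.

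Let $P_a$ be the homogeneous Taylor term of degree $r$ of $X_az$. Then
$$[X_a,X_b]z=\partial_aP_b-\partial_bP_a+O(|x|^r).$$
The left side is $O(|x|^r)$, so $\partial_aP_b=\partial_bP_a$. The polynomial
$$R(x)=\int_0^1\sum_{a\le e}x_a\,P_a(tx_1,\dots,tx_e,x_{e+1},\dots,x_n)\,dt$$
is therefore homogeneous of degree $r+1\ge2$ and satisfies $\partial_aR=P_a$ for $a\le e$. Hence $X_a(z-R)=O(|x|^{r+1})$, and we replace $z$ by $z-R$. ∎

### 3.2 Bracket Maneuvers

Only trajectories near the origin will be used, so we cut off the $g_i$ away from the origin to give them compact support. For maps that depend on a small parameter $\delta$, the symbol $O(\delta^a)$ means that each $C^N$ norm is at most $C_N\delta^a$ for $\delta\le\delta_N$.

Fix $\bar u>0$ with $\pm\bar ue_i\in U$ for all $i$. A *maneuver* is a piecewise constant input on $[0,T]$, with values in $\{0,\pm\bar ue_i\}$, whose flow satisfies $\Phi_t=\mathrm{id}+O(\delta)$ uniformly for $t\le T$. A concatenation of boundedly many maneuvers is a maneuver. Reversing the time and the sign of the input gives a maneuver with final map $\Phi_T^{-1}$.

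**Lemma 2.** *Let $X\in\mathcal B_j$. Uniformly for $a$ in a bounded interval, there are maneuvers with*

$$\Phi_T=\mathrm{id}+a\delta^2X+O(\delta^3),\qquad T\le C\delta^{3-j}, \tag{3}$$

*and maneuvers with*

$$\Phi_T=\mathrm{id}+a\delta X+O(\delta^2),\qquad T\le C\delta^{2-j}. \tag{4}$$

*Proof.* For $j=1$, a constant input gives (3).

Next, (3) implies (4) for the same $j$. Let $\Theta$ be the final map in (3), and repeat the maneuver $K=\lfloor1/\delta\rfloor$ times. As long as $\|\Theta^l-\mathrm{id}\|_{C^N}\le1$, the chain rule gives $\|\Theta^{l+1}-\Theta^l\|_{C^N}\le C_N\delta^2$. Thus $\Theta^l=\mathrm{id}+O(\delta)$ for $l\le K$, and the repeated input is a maneuver. It follows that $\Theta^{l+1}-\Theta^l=a\delta^2X+O(\delta^3)$. Summing over $l$ gives (4).

It remains to prove (3) for $j+1$. Members of $\mathcal B_j$ are already covered, so let $X=[X',X'']$ with $X',X''\in\mathcal B_j$. By (4) we have final maps
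$$\Phi'=\mathrm{id}+a\delta X'+O(\delta^2),\qquad \Phi''=\mathrm{id}+\delta X''+O(\delta^2).$$
Taylor's formula gives $\Phi''\circ\Phi'-\Phi'\circ\Phi''=a\delta^2X+O(\delta^3)$. Hence $(\Phi'\circ\Phi'')^{-1}\circ\Phi''\circ\Phi'$ has the form (3). It is realized in time at most $C\delta^{2-j}$. ∎

### 3.3 The Nominal Plan

Fix $j\ge1$, and let $\mathcal D_1,\dots,\mathcal D_{j-1}$ have constant rank near the origin. By the Gram–Schmidt process, choose $n$ linear forms that are orthonormal for $A(0)$, such that the last $d_j$ annihilate $\mathcal D_j(0)$ and the last $d_{j+1}$ annihilate $\mathcal D_{j+1}(0)$.

Use Lemma 1 to correct the last $d_j$ forms to functions of order $j$. If $\mathcal D_j$ also has constant rank, correct the last $d_{j+1}$ to order $j+1$. This gives local coordinates $\xi=(y,z)$, with $z\in\mathbb R^{d_j}$ and
$$D\xi(0)A(0)D\xi(0)^T=I. \tag{5}$$
For a parameter $\kappa\in[0,1/2]$ put
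$$q(z)=(|z|^2-\kappa z_1^2)^{1/2},\qquad N(x)=\max\{|y(x)|,\,q(z(x))\},$$
with $q=0$ if $d_j=0$. Near the origin $N(x)$ is comparable to $|x|$, uniformly in $\kappa$. Let $\theta=1$ if $d_{j+1}<d_j$, and $\theta=0$ otherwise.

**Lemma 3.** *Let $x\ne0$ be small, and write $\delta=N(x)$ and $\xi(x)=(y,z)$. There is a maneuver of duration $T=C_1\delta^{2-j}$, depending measurably on $x$, such that*
$$y(\Phi_T(x))=O(\delta^2),\qquad z(\Phi_T(x))=z+O(\delta^2). \tag{6}$$
*If $\mathcal D_j$ has constant rank, it can be chosen so that also*
$$z(\Phi_T(x))=z-\theta\delta z_1e_1+O(\delta^3). \tag{7}$$
*The constants do not depend on $\kappa$.*

*Proof.* The vector $D\xi(0)^{-1}(-y,0)$ lies in $\mathcal D_j(0)$. Write it as $\delta\sum_la_lX_l(0)$, using a fixed basis taken from $\mathcal B_j$. The $a_l$ are bounded. Concatenating the maneuvers (4) gives (6).

The resulting value of $z$ differs from $z-\theta\delta z_1e_1$ by $O(\delta^2)$. The first $d_j-d_{j+1}$ coordinate directions of $z$ lie in $D\xi(0)\mathcal D_{j+1}(0)$. Maneuvers (3) for $\mathcal B_{j+1}$ correct these coordinates up to $O(\delta^3)$, in time at most $C\delta^{2-j}$, and preserve (6).

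The remaining coordinates have order $j+1$, and the trajectory stays in $|x|\le C\delta$. Their total change is therefore at most $C\delta^{j+1}\delta^{2-j}=C\delta^3$. This proves (7).

Finally, pad with zero input to reach the duration $T$. All choices are explicit Borel functions of $x$. ∎

## 4 Event-Triggered Predictive Control and Construction of CLBF

The controller applies the plan of Lemma 3, with (7) whenever it is available, and monitors the nominal prediction of the terminal state. With time measured from the start of the current plan, the prediction and the triggering time are
$$P_t=\xi\big(\Phi_T\circ\Phi_t^{-1}(x_t)\big),\qquad \tau=\min\big\{T,\ \inf\{t:|P_t-P_0|\ge\delta/8\}\big\}. \tag{8}$$

**Algorithm 1.** Fix $j$, $\kappa$ and a small radius $r_0$. Start with $i=0$ and $t_0=0$.

1. Measure $x_{t_i}$. If $|x_{t_i}|\ge r_0$, apply $u=0$ from then on.
2. Otherwise compute the plan of Lemma 3 for $\delta_i=N(x_{t_i})$.
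3. Apply the plan until the time $\tau$ in (8).
4. Set $t_{i+1}=t_i+\tau$, increase $i$ by one, and return to step 1.

**Proposition 2.** *Let $j\ge1$, and let $\mathcal D_1,\dots,\mathcal D_{j-1}$ have constant rank near the origin. Suppose that one of the following holds.*

- *(A) $d_j=0$, and either $2\gamma>j$, or $2\gamma=j$ and $\varepsilon$ is small.*
- *(B) $d_j=1$, $2\gamma=j$, and $\varepsilon$ is small.*
- *(C) $d_j=1$, $\mathcal D_j$ has constant rank, and either $2\gamma=j+1$, or $2\gamma>j$ and $d_{j+1}=0$.*
- *(D) $d_j=2$, $\mathcal D_j$ has constant rank, $d_{j+1}\le1$, and $2\gamma=j+1$.*

*Then there are $\kappa$ and $p,r_0,C>0$ such that, for $|x_0|<r\le r_0$, Algorithm 1 gives*
$$P\{\sup_t|x_t|<r,\ x_t\to0\}\ge1-C\Big(\frac{|x_0|}r\Big)^p,\qquad E\int_0^{\zeta}|x_t|^{p+j-1}dt\le C|x_0|^p, \tag{9}$$
*where $\zeta$ is the exit time from $|x|<r_0$. In case (A), any $p>0$ may be prescribed. The bound on $\varepsilon$ for $2\gamma=j$ then depends on $p$.*

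*Proof.* We show that one plan, started at a small state $x$ with $\delta=N(x)$ and $\xi(x)=(y,z)$, satisfies
$$E\,N(x_\tau)^p\le\delta^p-c\,\delta^{p+1}. \tag{10}$$
We take $\kappa=0$ except in case (D), and $p=1/2$ in cases (B) and (C). Put
$$\nu^2=\varepsilon^2\delta^{2\gamma-j}.$$
In every case $\nu$ can be made as small as needed, by reducing $r_0$ if $2\gamma>j$ and by reducing $\varepsilon$ if $2\gamma=j$. The constants in Steps 1–3 do not depend on $\varepsilon$ or $\kappa$, except through $p$.

*Step 1: the prediction.* If the state arrives at the origin during the plan, continue it fictitiously with the noise switched off. This can only increase $N(x_\tau)$, whose true value is then zero.

For $t\le\tau$ we have $|P_t|\le C\delta$, and hence $|x_t|\le C\delta$. The map $G_t=\xi\circ\Phi_T\circ\Phi_t^{-1}$ is constant along nominal trajectories, so $\partial_tG_t+DG_t\,gu_t=0$. On $|x|\le C\delta$ we have $DG_t=D\xi(0)+O(\delta)$ and $D^2G_t=O(1)$.

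Write $h_t=h(x_t)$. By Itô's formula and (5), $P_t$ has drift $O(h_t)$ and covariance rate $h_t(I+O(\delta))$. Moreover, $\int_0^\tau h_t\,dt\le C\delta^2\nu^2$ on every path. Doob's inequality and the exponential martingale inequality give
$$E\sup_{t\le\tau}|P_t-P_0|\le C\delta\nu,\qquad P\{\tau<T\}\le Ce^{-c/\nu^2}. \tag{11}$$
On $\{\tau=T\}$ we have $\xi(x_\tau)=P_T$. In all cases $N(x_\tau)\le C\delta$.

*Step 2: the region $q(z)\le\delta/2$.* By (6) and (8), $N(x_\tau)\le3\delta/4$ on $\{\tau=T\}$. Thus
$$E\,N(x_\tau)^p\le\delta^p\big((3/4)^p+Ce^{-c/\nu^2}\big),$$
which implies (10) for small $\nu$. This settles case (A).

*Step 3: the region $q(z)>\delta/2$.* Let $Z_t$ be the $z$-part of $P_t$, and let $F=q^p$. For $t\le\tau$, the segment from $z$ to $Z_t$ lies in $\{q\ge\delta/3\}$. The $y$-part of $P_t$ has norm less than $\delta/3$. Hence $N(x_\tau)^p=F(Z_\tau)$ on $\{\tau=T\}$.

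Since the coordinates $z$ have order $j$, we have $|z(x_t)-Z_t|\le C\delta^jT\le C\delta^2$. So $|x_t|\ge c\delta$ for $t\le\tau$. Together with (11), this gives
$$b_1\delta^2\nu^2\le H:=E\int_0^\tau h_t\,dt\le b_2\delta^2\nu^2, \tag{12}$$
with $b_1,b_2>0$ independent of $\varepsilon$, $\kappa$ and $p$.

On the segments above, the derivatives of $F$ of order $l$ are $O(\delta^{p-l})$. Itô's formula therefore gives
$$EF(Z_\tau)=F(Z_0)+\tfrac12E\int_0^\tau h_t\,\Delta F(Z_t)\,dt+O(\delta^{p-1}H).$$
By (6) and (11), replacing $\Delta F(Z_t)$ by $\Delta F(z)$ costs $O(\delta^p\nu^2(\nu+\delta))$. The event $\{\tau<T\}$ contributes $O(\delta^pe^{-c/\nu^2})=O(\delta^p\nu^3)$. Thus
$$E\,N(x_\tau)^p\le F(Z_0)+\tfrac12H\,\Delta F(z)+C\delta^p\nu^2(\nu+\delta). \tag{13}$$

*Step 4: cases (B) and (C).* Here $F=|z|^{1/2}$, so $\Delta F(z)\le-\delta^{p-2}/4$. For small $\nu$ and $\delta$, (12) and (13) give
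$$E\,N(x_\tau)^p\le F(Z_0)-c\,\delta^p\nu^2 .$$
There are three possibilities.

- In case (B), $\nu=\varepsilon$ is fixed and (6) gives $F(Z_0)\le\delta^p(1+C\delta)$.
- In case (C) with $\theta=1$, (7) gives $F(Z_0)\le\delta^p(1-c\delta)$.
- In case (C) with $\theta=0$, we have $\nu^2=\varepsilon^2\delta$, and (7) gives $F(Z_0)\le\delta^p(1+C\delta^2)$.

Each yields (10) for small $\delta$.

*Step 5: case (D).* Here $\theta=1$ and $\nu^2=\varepsilon^2\delta$. The input contracts $z_1$, and we choose $q$ so that the noise decreases $F$ near $z_1=0$. Take $\kappa\in(0,1/2]$ with $3\kappa b_2\varepsilon^2\le1/4$, and let $p=\kappa/2$. Direct computation gives
$$\Delta F=p\,q^{p-4}\Big[\kappa(1-\kappa)z_1^2-\kappa z_2^2+p\big((1-\kappa)^2z_1^2+z_2^2\big)\Big]\le\tfrac12p\kappa\,q^{p-4}(3z_1^2-z_2^2).$$
Using (12) and $\delta/2<q\le\delta$, we obtain
$$\tfrac12H\,\Delta F(z)\le\tfrac14p\,q^{p-2}\delta\,\big(z_1^2-\kappa b_1\varepsilon^2z_2^2\big).$$
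By (7),
$$F(Z_0)=F(z)-p(1-\kappa)q^{p-2}\delta z_1^2+O(\delta^{p+2}).$$
Since $F(z)\le\delta^p$ and $1-\kappa\ge1/2$, inequality (13) becomes
$$E\,N(x_\tau)^p\le\delta^p-\tfrac14p\,q^{p-2}\delta\,\big(z_1^2+\kappa b_1\varepsilon^2z_2^2\big)+O(\delta^{p+3/2}).$$
This proves (10).

*Step 6: iteration.* For $r'\le r_0$, let $\iota$ be the first index with $|x_{t_\iota}|\ge r'$. Set $\delta_i=0$ after arrival at the origin. By (10), $\delta_{i\wedge\iota}^p$ is a nonnegative supermartingale, and
$$P\{\iota<\infty\}\le C(|x_0|/r')^p,\qquad E\sum_{i<\iota}\delta_i^{p+1}\le C|x_0|^p .$$
On $\{\iota=\infty\}$ we get $\delta_i\to0$ almost surely. During the $i$-th plan $|x_t|\le C\delta_i$, so $x_t\to0$ as $t\to\lim t_i$. On this event the sampling times can therefore accumulate only on arrival at the origin.

Taking $r'$ to be a small fixed multiple of $r$ gives the first bound in (9). For the second, take $r'=r_0$ and note that the $i$-th plan contributes at most $C\delta_i^{p+j-1}\delta_i^{2-j}=C\delta_i^{p+1}$ to the integral. ∎

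The estimates (9) yield a CLBF through classical elliptic theory.

**Proposition 3.** *Under the hypotheses of Proposition 2, every free space $\Omega$ has a CLBF with $V(x)\le C|x|^p$. If $\gamma\ge1$ and $p\ge4\gamma+1$, then $V\in C^2(\Omega)$.*

*Proof.* Let $\ell(x)=|x|^{p+j-1}$. For small $\rho>0$ consider
$$\max_{u\in U}\mathcal L^u\Psi_\rho=\ell\,\Psi_\rho\ \text{ in }\Omega\cap\{|x|>\rho\},\qquad\Psi_\rho=1\text{ on }|x|=\rho,\qquad\Psi_\rho=0\text{ on }\partial\Omega .$$
This equation is uniformly elliptic with Lipschitz coefficients. Its first-order term is Lipschitz in the gradient and can be written as $\beta\cdot\nabla\Psi_\rho$ with $\beta$ bounded. The maximum principle, the Sobolev and Schauder estimates, and the Leray–Schauder theorem give a classical solution and a comparison principle [17, Chapters 3, 6, 9 and 11].

Hence $0\le\Psi_\rho\le1$, and $\Psi_\rho$ decreases as $\rho\downarrow0$. By interior estimates, the limit $\Psi$ is a $C^2$ solution on $\Omega\setminus\{0\}$. Since $0\le\Psi\le\Psi_\rho$, it vanishes continuously on $\partial\Omega$.

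Fix $r\le r_0$ with $\{|x|\le r\}\subset\Omega$. Run Algorithm 1 until $|x_t|$ equals $\rho$ or $r$. The process $e^{-\int_0^t\ell}\,\Psi_\rho(x_t)$ is a bounded supermartingale. From $e^{-a}\ge1-a$ and (9) we get $\Psi_\rho(x)\ge1-C|x|^p$, uniformly in $\rho$.

Let $V=1-\Psi$ and $V(0)=0$. Then $0\le V\le C|x|^p$ and
$$\min_{u\in U}\mathcal L^uV=-\ell\,(1-V)\quad\text{in }\Omega\setminus\{0\}. \tag{14}$$
We have $\mathcal L^0\Psi\le\ell\Psi$ on the connected set $\Omega\setminus\{0\}$, so the strong maximum principle gives $\Psi>0$. Thus $V<1$, and the right side of (14) is negative. A zero of $V$ off the origin would be a minimum, contrary to (14). So $V$ is a CLBF.

For the last claim, let $|x_*|=\delta$ be small and put $\lambda=\delta^{2\gamma}\le\delta/2$. On the unit ball, $w(v)=V(x_*+\lambda v)$ solves
$$\tfrac12\operatorname{tr}\big(\lambda^{-1}hA\,D^2w\big)+\min_{u\in U}\nabla w\cdot gu+\lambda\ell\,(1-w)=0 .$$
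The ellipticity and Lipschitz bounds of this equation are uniform in $x_*$. Interior estimates give $|\nabla w(0)|+|D^2w(0)|\le C\delta^p$. Therefore $|\nabla V(x)|\le C|x|^{p-2\gamma}$ and $|D^2V(x)|\le C|x|^{p-4\gamma}$, so $V$ is $C^2$ at the origin. ∎

*Proof of Theorem 1.* Lemma 1 gives $d_{k_*-1}\ge2$ functions of order $k_*-1$ with independent differentials. If $k_*=1$, linear forms serve instead. Proposition 1a then gives part a and the negative half of part d.

The positive statements follow from Propositions 2 and 3. For part b use $j=k_*$ and case (A) or (C). For part c use $j=k_*-1$ and case (D); here $j\ge1$ because $d_0\ge3$. For part d use $j=k_*$ and case (A) or (B). ∎

*Proof of Theorem 2.* For part a use case (A) with $j=k$ and $p=4\gamma+1$. Proposition 3 applies because $2\gamma\ge k\ge2$. For part b apply Proposition 1b to a function of order $k-1$ given by Lemma 1. ∎

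*Proof of Theorem 3.* The distribution $\mathcal D_1$ has constant rank near the origin, so Lemma 1 applies for $j\le2$.

Proposition 1a gives part a with $j=2$, and the negative half of part c with $j=1$. Propositions 2 and 3 give part b with $j=1$ and case (C) or (D). They give the positive half of part c with $j=2$ and case (A) or (B).

For part d take $j=2$. Use Proposition 1b if $d_2\ge1$, and case (A) with $p=5$ if $d_2=0$. ∎

**Remark 1.** If $x_t$ solves (1) with intensity $\varepsilon$ and $0<\lambda<1$, then $x_{\lambda t}$ solves it with intensity $\sqrt\lambda\,\varepsilon$ and input $\lambda u_{\lambda t}\in U$. Stabilizability is therefore monotone in $\varepsilon$. In Theorems 1d and 3c there is a critical $\varepsilon_c\in(0,\infty)$, with stabilizability below it and not above it.

**Remark 2.** For $2\gamma>k_*$, Algorithm 1 does not need nondegenerate noise. It stabilizes in probability for every $\sigma$ that is locally Lipschitz off the origin and satisfies $\|\sigma(x)\|\le\varepsilon|x|^\gamma$. Indeed, (11) and Step 2 use only this bound. In case (C) we have $\theta=1$ and $F''\le0$ away from zero, so the second-order Itô term may be discarded. The remaining error $C\delta^p(\delta\nu^2+e^{-c/\nu^2})$ is $o(\delta^{p+1})$.

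## 5 Application to Wheeled Robots with Trailers

A unicycle towing $n-3$ on-axle trailers has two inputs and $n$ states. Its derived flag satisfies $\dim\mathcal D_j=j+1$ for $1\le j\le n-1$ at every configuration, including the singular ones [18]. The kinematic car has the same flag with $n=4$, and the car with one trailer has it with $n=5$. By the theorem of Martin and Rouchon [19], these are also the generic ranks of every two-input driftless system that is linearizable by dynamic feedback.

For such a flag,
$$k=n-1,\qquad k_*=n-2,$$
and $d_{k_*-1}=2$ when $n\ge4$. Theorem 1 gives the following.

**Corollary 1.** *Suppose that $n\ge4$ and that $\dim\mathcal D_j=j+1$ near the goal for $1\le j\le n-1$. For every $\varepsilon>0$, system (1) has property (S) if $\gamma\ge(n-2)/2$, and property (N) otherwise.*

Table 1 lists the outcome for noise proportional to the distance from the goal.

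**Table 1.** Full-state regulation with bounded inputs and nondegenerate noise, $\gamma=1$.

| Vehicle | Stabilizable in probability, with a CLBF | CLF twice differentiable at the goal |
|---|---|---|
| Unicycle ($n=3$) | for every $\varepsilon$ | for small $\varepsilon$, not for large $\varepsilon$ |
| Car ($n=4$) | for every $\varepsilon$ | for no $\varepsilon$ |
| Car with trailers ($n\ge5$) | for no $\varepsilon$ | for no $\varepsilon$ |

Under this noise, the bounded-input hypothesis of [1] can be met for full-state regulation of these vehicles only in the unicycle case. For longer vehicles, no choice of quadratic weights or barrier terms satisfies it. The example in [1] regulates only the position of a unicycle and is not contradicted.

The obstruction is explicit in the five-dimensional chained form
$$\dot x_1=u_1,\quad\dot x_2=u_2,\quad\dot x_3=x_2u_1,\quad\dot x_4=x_3u_1,\quad\dot x_5=x_4u_1 .$$
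The functions $z_1=x_4-x_1x_3$ and $z_2=x_5-x_1x_4+\tfrac12x_1^2x_3$ satisfy
$$\dot z_1=-x_1x_2u_1,\qquad\dot z_2=\tfrac12x_1^2x_2u_1 .$$
Under the noise $\varepsilon|x|\,dW$, the function $\log Q+Q^{1/8}$ with $Q=z_1^2+z_2^2+|x|^4$ satisfies (2). Although the nominal system is flat and controllable, no input with values in $U$ parks the noisy system with positive probability.

**Remark 3.** Let $\gamma=1$, and suppose that the input also obeys $|u|\le L|x|$, the growth condition placed on the feedback law in [1]. Every linear form that annihilates $\mathcal D_1(0)$ then has drift $O(|x|^2)$. Proposition 1a, with $b(x,u)=L|x|g(x)u$ and $U$ the unit ball, gives (N) whenever $d_1\ge2$. So even the car needs inputs that are not $O(|x|)$ at the goal.

## 6 Conclusion

For driftless systems with bounded inputs and nondegenerate noise of order $|x|^\gamma$, Assumption 1 gives two sharp thresholds. Stabilizability in probability and the existence of a CLBF change at $\gamma=k_*/2$. The existence of a CLF that is twice differentiable at the goal changes at $\gamma=k/2$. For $\gamma=1$ and independent input fields, tolerance of small noise is decided by the input fields and their first brackets at the goal.

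Several questions remain open. We have not computed the critical intensity or decided what happens at it. Singular flags with $\gamma\ne1$ and degenerate noise at or below the threshold are not classified. For systems with drift, only the obstruction of Proposition 1 is proved.
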